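\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{float}
\usepackage[top=3cm, bottom=3cm, left=3cm, right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{Prob}}
\allowdisplaybreaks[4]

\begin{document}

\title{Slower Convergence of a Randomized Coordinate Descent Method for Composite Problems with Linearly Coupled Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For smooth separable convex problems with a sum constraint on $N$ blocks, Fang, Xu, and Ying \cite{FXY} proved that randomized $2$-block coordinate descent converges at the rate $O(1/k)$, with a constant governed by the initial distance to the solution set. They asked how to extend their analysis to composite objectives. We show that in general this is impossible. Consider the proximal method that updates $\tau$ blocks per iteration, $2\le\tau<N$, on problems with a common Lipschitz constant and coordinatewise separable nonsmooth terms. We study bounds $O(k^{-\alpha})$ that depend on the initial distance and the initial gap, but not on the dimension of the blocks. The supremum of the valid exponents $\alpha$, over all fixed sampling distributions and all constant step sizes up to the standard one, is exactly $2\sqrt{N\tau}/(N+\tau)<1$. The hard instances have blocks of dimension $O(\log k)$, and their only nonsmooth terms are nonnegativity constraints that do not change the solution set. For $\tau=2$ the lower bound holds for arbitrary Lipschitz constants. In contrast, for scalar blocks with a common Lipschitz constant and uniform sampling, we show that the analysis does extend.
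\end{abstract}

\parindent=0cm
\parskip=4pt

\section{Introduction}

The convergence rates of randomized block-coordinate descent (RBCD) methods on convex problems come in two forms, both going back to Nesterov \cite{Nesterov}. His first technique gives a bound of order $R^2/k$, where $R$ is the radius of the initial level set. His second technique replaces $R$ by the distance $\tilde R$ from the initial point to the solution set. The difference matters, because $\tilde R$ is finite whenever a solution exists, while $R$ can be far larger or infinite. For composite problems with decoupled constraints, the first technique was developed by Richt\'arik and Tak\'a\v{c} \cite{RT} and the second by Lu and Xiao \cite{LX}.

This paper deals with composite problems whose blocks are coupled by a sum constraint:
\begin{equation}\label{eq:problem}
\begin{split}
&\min_{x_1,\ldots,x_N\in\R^{n}}\ F(x):=\sum_{i=1}^N\big(f_i(x_i)+h_i(x_i)\big)\\
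&~~~~~\text{s.t.:}~~~~~~x_1+\cdots+x_N=0.
\end{split}
\end{equation}
Here $N$ agents trade $n$ resources, $f_i$ is the smooth cost of agent $i$, and $h_i$ is a simple nonsmooth term. The basic example of $h_i$ is the requirement that an agent cannot hold a negative amount of any resource.

For $h_i=0$, Necoara, Nesterov, and Glineur \cite{NNG} introduced the method that updates $\tau\geq2$ random blocks at a time, and bounded its error in terms of $R$. Fang, Xu, and Ying \cite{FXY} then replaced $R$ by $\tilde R$ for $\tau=2$. The proximal version of the method was analyzed by Necoara and Patrascu \cite{NP} and by Reddi et al.\ \cite{Reddi}. Their bounds have order $N^2R^2/k$, and we know of no rate for this version in terms of $\tilde R$ without strong convexity. Thus the second technique can handle nonsmooth terms, and it can handle a coupling constraint. Whether it can handle both is the first open question of \cite{FXY}. The second question there concerns other sampling distributions.

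We answer the first question negatively, and show that for $\tau=2$ no fixed sampling distribution changes the answer. Already with three agents and nonnegativity constraints, the method has no bound of order $\tilde R^2/k$ that is uniform in $n$. For a common Lipschitz constant we also determine what takes its place. Optimized over the sampling distribution and over constant step sizes up to the standard one, the exponent of $1/k$ is the ratio of the geometric to the arithmetic mean of $\tau$ and $N$. For $\tau=2$ it tends to zero like $\sqrt{8/N}$. With a single resource, a common Lipschitz constant and uniform sampling, the answer is positive.

The obstruction comes from agents who hold almost nothing. Such an agent can buy a resource and sell it later, but it cannot sell first. In our example these intermediaries speed up the sales of one agent by a factor of at least $N/\tau$, without speeding up its purchases. The cost of that agent is designed so that this asymmetry carries the iterates far away from the solution set. For the upper bound, we compare the trades that a seller and a buyer would make with the same partners. The comparison shows that under uniform sampling no other instance is worse in the limit of small steps.

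Several of our tools are borrowed. The potential function is a time-dependent version of the one in \cite{Nesterov,LX,FXY}. Splitting a feasible direction into sign-compatible exchanges is the conformal realization used in \cite{TY,NP}. The Laplacian of the sampling distribution appears in \cite{NNG,Reddi,Monnoyer}, and we apply Foster's identity \cite{Foster} to it. Smoothed maxima of linear forms are standard in lower bounds; see \cite{GN}. The closest phenomenon that we know of occurs for matching pursuit. There a nonclassical exponent results from letting an auxiliary norm grow at a controlled rate \cite{DT}, and the lower bounds come from self-similar constructions \cite{LT,KS}.

Section 2 describes the method, states the results and compares them with earlier bounds. Section 3 contains five lemmas followed by the proofs of the theorems. Section 4 lists what remains open.

\section{Main results}\label{sec:main}

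Write $f(x)=\sum_if_i(x_i)$ and $h(x)=\sum_ih_i(x_i)$, and let $x_{im}$ be the $m$-th coordinate of $x_i$. The Euclidean norm is $\Vert\cdot\Vert$, and $e_i$ denotes a standard basis vector. We put $u^+=\max\{u,0\}$ and $u^-=\max\{-u,0\}$, coordinatewise for vectors. A point $x$ is feasible if $\sum_ix_i=0$ and $h(x)<\infty$.

\begin{assumption}\label{assum:basic}
Each $f_i$ is convex and has an $L_i$-Lipschitz gradient, where $L_i>0$. Each $h_i$ has the form $h_i(x_i)=\sum_mh_{im}(x_{im})$, where $h_{im}:\R\to\R\cup\{+\infty\}$ is proper, closed and convex, and has a subgradient at every point of its domain. The solution set $X^\ast$ of \eqref{eq:problem} is nonempty.
\end{assumption}

This covers box constraints and $\ell_1$ penalties, and it is in force throughout. Let $\Vert x\Vert_L^2=\sum_iL_i\Vert x_i\Vert^2$. Fix an integer $\tau$ with $2\leq\tau<N$, a probability distribution $p=\{p_I\}$ on the $\tau$-element subsets of $\{1,\ldots,N\}$, and a step size $\eta\in(0,1]$. For feasible $x$, define
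\begin{equation}\label{eq:step}
d^I(x):=\arg\min_d\Big\{\langle\nabla f(x),d\rangle+\frac{1}{2\eta}\Vert d\Vert_L^2+h(x+d):\ \sum_{i}d_i=0,\ \ d_i=0\text{ for }i\notin I\Big\}.
\end{equation}

\begin{algorithm}[H]
\caption{Randomized Proximal $\tau$-Block Coordinate Descent Method}
\label{alg}
\begin{algorithmic}
\STATE{Start from a feasible point $x^0$. For $k=0,1,2,\ldots$}
\STATE{1. Draw $I_k$ from $p$, independently of the past.}
\STATE{2. Set $x^{k+1}=x^k+d^{I_k}(x^k)$.}
\end{algorithmic}
\end{algorithm}

The standard step size is $\eta=1$. The method studied in \cite{FXY} is the case $h=0$, $\tau=2$, $\eta=1$, with
\begin{equation}\label{eq:probability}
p_{ij}=\frac{1/L_i+1/L_j}{(N-1)\sum_{t}1/L_t}.
\end{equation}
Let $F^\ast$ be the optimal value, and put
\[
\Delta_k:=F(x^k)-F^\ast,\qquad \tilde R(x^0):=\min_{x^\ast\in X^\ast}\Vert x^0-x^\ast\Vert_L,\qquad \alpha^\ast:=\frac{2\sqrt{N\tau}}{N+\tau}<1 .
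\]
Our first result is the lower bound.

\begin{theorem}\label{thm:lower}
Fix $N,\tau,p,\eta$ and $L_1,\ldots,L_N$, and suppose that $\tau=2$ or that $L_1=\cdots=L_N$. Let $\alpha>\alpha^\ast$ and $\rho\in(0,1)$. There are constants $c_0,C_0>0$, depending only on these data, with the following property. For every $k\geq1$ there are an instance of \eqref{eq:problem} with $n\leq C_0\log(2k)$ and a feasible point $x^0$ with $0<\Delta_0\leq\frac12\tilde R^2(x^0)$ such that Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:lower}
\Prob\left[\Delta_k\geq c_0\,\frac{\tilde R^2(x^0)}{k^{\alpha}}\right]\geq1-\rho .
\end{equation}
In this instance two of the $h_i$ vanish and the others are the indicator function of $\R^n_+$. Deleting the nonnegativity constraints does not change $X^\ast$.

If $\tau=2$ and $p$ is given by \eqref{eq:probability}, the same holds for every $\alpha>2\sqrt\kappa/(1+\kappa)$, where $\kappa=1/((N-1)\min_{i<j}p_{ij})\geq N/2$.
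\end{theorem}

The upper bounds involve the probability that a uniformly drawn set contains two given blocks,
\[
q:=\frac{\tau(\tau-1)}{N(N-1)} .
\]

\begin{theorem}\label{thm:upper}
Let $L_1=\cdots=L_N$ and let $p$ be uniform. Then for every $n$ and every $k\geq0$,
\begin{equation}\label{eq:upper}
\E[\Delta_k]\leq\frac{\frac{1}{2\eta}\tilde R^2(x^0)+2\Delta_0}{(1+qk)^{\alpha_\eta}},\qquad\text{where}\quad
\alpha_\eta:=\frac{(2-\eta)\sqrt{N\tau}}{N+\tau-\eta\sqrt{N\tau}} .
\end{equation}
\end{theorem}

Given $N$, $\tau$ and the $L_i$, let $\alpha(p,\eta)$ be the supremum of those $\alpha\geq0$ for which a bound
\[
\E[\Delta_k]\leq Ck^{-\alpha}\big(\tilde R^2(x^0)+\Delta_0\big),\qquad k\geq1,
\]
holds with one constant $C$ for all $n$, all instances and all feasible $x^0$. Since $\alpha_\eta\to\alpha^\ast$ as $\eta\to0$, the two theorems match.

\begin{corollary}\label{cor}
If $L_1=\cdots=L_N$, then
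\[
\sup_{p}\ \sup_{0<\eta\leq1}\ \alpha(p,\eta)=\frac{2\sqrt{N\tau}}{N+\tau}.
\]
\end{corollary}

With one resource there is no loss in the exponent.

\begin{theorem}\label{thm:scalar}
Let $n=1$, $L_1=\cdots=L_N$ and $\eta=1$, and let $p$ be uniform. Then for every $k\geq0$,
\begin{equation}\label{eq:scalar}
\E[\Delta_k]\leq\frac{1}{1+qk}\Big(\frac12\tilde R^2(x^0)+\Delta_0\Big).
\end{equation}
If moreover $f$ is strongly convex with parameter $\mu_f>0$ with respect to $\Vert\cdot\Vert_L$, then
\begin{equation}\label{eq:scalarlinear}
\E[\Delta_k]\leq\Big(1-\frac{2q\mu_f}{1+\mu_f}\Big)^k\Big(\frac12\tilde R^2(x^0)+\Delta_0\Big).
\end{equation}
\end{theorem}

We now compare these statements with the known bounds, taking $\tau=2$ and $\eta=1$.

Firstly, for $h=0$ and the distribution \eqref{eq:probability}, \cite[Theorem 1]{FXY} gives
\begin{equation}\label{eq:FXY}
\E[\Delta_k]\leq\frac{N-1}{N+k-1}\tilde R^2(x^0).
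\end{equation}
This applies to the instances of Theorem \ref{thm:lower} once their nonnegativity constraints are deleted. Hence constraints that alter neither $X^\ast$ nor $\tilde R(x^0)$ nor $\Delta_0$ are enough to destroy \eqref{eq:FXY}. For equal $L_i$, the exponent of the standard method lies between $\alpha_1$ and $\alpha^\ast$, so it has the exact order $N^{-1/2}$:
\[
\begin{array}{c|ccccc}
N&3&8&18&200&N\to\infty\\ \hline
\alpha_1&0.960&2/3&3/7&0.110&\sim\sqrt{2/N}\\
\alpha^\ast&0.980&4/5&3/5&0.198&\sim\sqrt{8/N}
\end{array}
\]
Unequal constants can make \eqref{eq:probability} much worse. For $N=3$ and $L_1=L_2=1\geq L_3$ we have $\kappa=1+1/(2L_3)$, so the exponent tends to zero with $L_3$.

Secondly, the bounds of order $N^2R^2/k$ in \cite[Theorem 1]{NP} and \cite[Theorem 6]{Reddi} are consistent with Theorem \ref{thm:lower}, because $R$ may be much larger than $\tilde R$. Replacing $R$ by $\tilde R$ has an exponential price in the number of resources. Indeed, suppose that $\E[\Delta_k]\leq C_n(\tilde R^2(x^0)+\Delta_0)/k$ for all instances with at most $n$ resources. Applying \eqref{eq:lower} with $\alpha<1$ and $k=\lfloor e^{n/C_0}/2\rfloor$ shows that $C_n$ grows at least exponentially in $n$.

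Thirdly, for one resource, separable $f$ and equal $L_i$, Theorem \ref{thm:scalar} does replace $R$ by $\tilde R$ in the estimate of \cite{NP}, up to the term $\Delta_0$. Its two rates are those of \cite[Theorem 1]{FXY} with $N(N-1)/2$ in place of $N-1$. This change is necessary. Take $f_i(u)=L_iu^2/2$ for all $i$, $h_1=h_2=0$, and let $h_3,\ldots,h_N$ be the indicator function of $\{0\}$. Nothing moves until blocks $1$ and $2$ are drawn together, and $\E[\Delta_k]=(1-q)^k\Delta_0$.

\section{Proofs of main results}\label{sec:proof}

Lemma \ref{lem:step} describes one iteration, and Lemma \ref{lem:key} is the inequality behind both upper bounds. The remaining three lemmas serve the lower bound.

\subsection{Preliminary results}

Put $w_i=\eta/L_i$. Problem \eqref{eq:step} splits over the resources. For a feasible $x$ and a resource $m$, let
\begin{align*}
\phi_i(u)&:=[\nabla f_i(x_i)]_m\,u+h_{im}(x_{im}+u)-h_{im}(x_{im}),\\
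J_i(\xi)&:=\arg\min_u\Big\{\phi_i(u)+\frac{u^2}{2w_i}-\xi u\Big\}.
\end{align*}
The function $J_i$ is nondecreasing and $w_i$-Lipschitz. It is the demand of agent $i$ at the price $\xi$.

\begin{lemma}\label{lem:step}
For each $I$ and each resource $m$ there is a price $\xi^I$ such that $d^I_{im}(x)=J_i(\xi^I)$ for $i\in I$. For $i\in I$ we have
\[
s_i^I:=\xi^I-d^I_{im}/w_i\in\partial\phi_i(d^I_{im}),\qquad B_i^I:=s_i^Id^I_{im}-\phi_i(d^I_{im})\geq0 .
\]
If $B^I$ denotes the sum of the $B_i^I$ over all $i\in I$ and all resources, then
\begin{equation}\label{eq:descent}
F(x)-F(x+d^I)\geq\Big(\frac1\eta-\frac12\Big)\Vert d^I\Vert_L^2+B^I .
\end{equation}
\end{lemma}
\begin{proof}
Each $J_i$ vanishes on the nonempty set $\partial\phi_i(0)$. Hence the continuous nondecreasing function $\sum_{i\in I}J_i$ has a zero $\xi^I$, and this zero is a Lagrange multiplier for \eqref{eq:step}. The inclusion is the optimality condition for $J_i$, and $B_i^I\geq0$ follows from $\phi_i(0)=0$. Since $\sum_id^I_{im}=0$,
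\[
\sum_{i\in I}\phi_i(d^I_{im})=-\sum_{i\in I}\big((d^I_{im})^2/w_i+B_i^I\big).
\]
Sum over $m$ and use $f(x+d)\leq f(x)+\langle\nabla f(x),d\rangle+\frac12\Vert d\Vert_L^2$.
\end{proof}

In particular, $\Delta_k$ is nonincreasing along every run.

\begin{lemma}\label{lem:key}
Let $p$ be uniform and $w_1=\cdots=w_N=1$. Let $x$ be feasible, $x^\ast\in X^\ast$, $z=x-x^\ast$, and
\[
\Gamma:=\langle\nabla f(x),z\rangle+h(x)-h(x^\ast)\geq F(x)-F^\ast .
\]
Then, with $\nu=\sqrt{N/\tau}$,
\begin{equation}\label{eq:key}
\nu q\,\Gamma+\E\langle z,d^I\rangle\leq(\nu-1)\sqrt q\,\Vert z\Vert\big(\E\Vert d^I\Vert^2\big)^{1/2}+\nu\,\E B^I .
\end{equation}
If $n=1$, then \eqref{eq:key} also holds with $\nu=1$.
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, it is enough to prove \eqref{eq:key} for the contribution of each resource. So fix $m$, drop it from the notation, and regard $z$ and $d^I$ as vectors in $\R^N$. We may assume $z\neq0$. Put $B_i^I=0$ for $i\notin I$, and $v=\E d^I$.

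For $z_i\neq0$ define $\lambda_i=-\phi_i(-z_i)/z_i$. The resource contributes $\sum_i\lambda_iz_i$ to $\Gamma$. For $i\in I$, the subgradient inequality at $d_i^I$ gives $\lambda_iz_i\leq s_i^Iz_i+B_i^I$. Therefore
\begin{equation}\label{eq:prices}
s_i^I\geq\lambda_i-\frac{B_i^I}{|z_i|}\ \text{ if }z_i>0,\qquad s_j^I\leq\lambda_j+\frac{B_j^I}{|z_j|}\ \text{ if }z_j<0 .
\end{equation}

Fix $i,j$ with $z_i>0>z_j$, and set
\[
D_{ij}=\lambda_i-\lambda_j,\qquad u_{ij}=\E\big[(d_i^I-d_j^I)\mathbf 1_{\{i,j\in I\}}\big],\qquad \epsilon_{ij}=\E\Big[\frac{B_i^I}{|z_i|}+\frac{B_j^I}{|z_j|}\Big].
\]
Write $\epsilon_{ij}=\epsilon'+\epsilon''$, where $\epsilon'$ is the contribution of the event $\{i,j\in I\}$. On this event $d_i^I-d_j^I=s_j^I-s_i^I$, so \eqref{eq:prices} gives
\begin{equation}\label{eq:both}
u_{ij}\leq-qD_{ij}+\epsilon' .
\end{equation}
Next we pair the sets $I=A\cup\{i\}$ and $I'=A\cup\{j\}$, where $|A|=\tau-1$ and $i,j\notin A$. We have
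\[
t:=d_i^I-d_j^{I'}=\sum_{l\in A}\big(J_l(\xi^{I'})-J_l(\xi^I)\big).
\]
If $t>0$, then $\xi^{I'}>\xi^I$ and $t\leq(\tau-1)(\xi^{I'}-\xi^I)=(\tau-1)(s_j^{I'}-s_i^I-t)$. By \eqref{eq:prices}, whatever the sign of $t$,
\[
t\leq\frac{\tau-1}{\tau}D_{ij}^-+\frac{B_i^I}{|z_i|}+\frac{B_j^{I'}}{|z_j|}.
\]
The event $\{i\in I,\ j\notin I\}$ has probability $\tau(N-\tau)/(N(N-1))$. Summing over $A$, we obtain
\begin{equation}\label{eq:one}
v_i-v_j-u_{ij}\leq\Big(\frac N\tau-1\Big)qD_{ij}^-+\epsilon'' .
\end{equation}
If $D_{ij}\geq0$, add $\nu$ times \eqref{eq:both} to \eqref{eq:one}. If $D_{ij}<0$, the sum of \eqref{eq:both} and \eqref{eq:one} reads $\nu^2qD_{ij}\leq\epsilon_{ij}-(v_i-v_j)$. In this way we get
\begin{equation}\label{eq:cases}
\nu qD_{ij}+v_i-v_j\leq\nu\epsilon_{ij}+(\nu-1)\cdot
\begin{cases}-u_{ij},&D_{ij}\geq0,\\ (v_i-v_j)/\nu,&D_{ij}<0.\end{cases}
\end{equation}

Let $\pi_{ij}=z_i|z_j|/\sum_lz_l^+$ for $z_i>0>z_j$. Then $z=\sum\pi_{ij}(e_i-e_j)$ and $\sum\pi_{ij}\epsilon_{ij}\leq\E\sum_iB_i^I$. Let $z'$ be the part of the sum for $z$ in which $D_{ij}\geq0$, and let $z''=z-z'$. Let $z'_I$ be the part of the sum for $z'$ in which $i,j\in I$. Finally, let $\Pi_I$ be the orthogonal projection onto the zero-sum vectors supported in $I$. Multiplying \eqref{eq:cases} by $\pi_{ij}$ and summing gives
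\[
\nu q\sum_i\lambda_iz_i+\langle z,v\rangle\leq(\nu-1)\,\E\big\langle d^I,\ \nu^{-1}\Pi_Iz''-z'_I\big\rangle+\nu\,\E\sum_iB_i^I .
\]
Every coordinate of $z''$, $z'_I$ and $z'-z'_I$ is zero or has the sign of the same coordinate of $z$. Hence
\[
\langle\Pi_Iz'',z'_I\rangle=\langle z'',z'_I\rangle\geq0,\qquad \E\Vert z'_I\Vert^2\leq\E\langle z'_I,z'\rangle=q\Vert z'\Vert^2,\qquad \Vert z'\Vert^2+\Vert z''\Vert^2\leq\Vert z\Vert^2 .
\]
By symmetry, $\E\Pi_I$ is a multiple of the identity on the zero-sum subspace. Taking traces shows that the multiple is $(\tau-1)/(N-1)=\nu^2q$. Thus $\E\Vert\nu^{-1}\Pi_Iz''-z'_I\Vert^2\leq q\Vert z\Vert^2$, and \eqref{eq:key} follows.

Now let $n=1$ and $F_i=f_i+h_i$. Convexity gives $F_i(x_i)-F_i(x_i^\ast)\leq\lambda_iz_i$. For $z_i>0>z_j$ and small $t>0$, it follows that
\[
0\leq F\big(x^\ast+t(e_i-e_j)\big)-F^\ast\leq t\,\frac{F_i(x_i)-F_i(x_i^\ast)}{|z_i|}+t\,\frac{F_j(x_j)-F_j(x_j^\ast)}{|z_j|}\leq tD_{ij}.
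\]
So only the first case of \eqref{eq:cases} occurs, and that case is also valid for $\nu=1$.
\end{proof}

We turn to the lower bound. In the next two lemmas we assume that $\tau=2$ or that the $L_i$ are equal, and that $q_{ij}:=\Prob[i,j\in I]>0$ for all $i\neq j$. Define
\[
c_{ij}:=\sum_{I\ni i,j}p_I\frac{w_iw_j}{\sum_{l\in I}w_l},\qquad a_{ij}:=q_{ij}\frac{w_iw_j}{w_i+w_j},\qquad \mathcal L:=\sum_{i<j}c_{ij}(e_i-e_j)(e_i-e_j)^T .
\]
Let $\Omega_{ij}=(e_i-e_j)^T\mathcal L^\dagger(e_i-e_j)$ be the effective resistance between $i$ and $j$, where $\mathcal L^\dagger$ is the pseudoinverse. Put
\[
\kappa:=\max_{i<j}\frac{1}{a_{ij}\Omega_{ij}} .
\]

\begin{lemma}\label{lem:foster}
We have $\kappa\geq N/\tau$. If $\tau=2$ and $p$ is given by \eqref{eq:probability}, then $\kappa=1/((N-1)\min_{i<j}p_{ij})$.
\end{lemma}
\begin{proof}
Under either hypothesis, $a_{ij}=\frac\tau2c_{ij}$. Foster's identity $\sum_{i<j}c_{ij}\Omega_{ij}=\operatorname{tr}(\mathcal L\mathcal L^\dagger)=N-1$ shows that the average of $a_{ij}\Omega_{ij}$ over all pairs is $\tau/N$.

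For \eqref{eq:probability} we have $c_{ij}=w_iw_j/((N-1)\sum_lw_l)$, and so $\mathcal L(e_i/w_i-e_j/w_j)=(e_i-e_j)/(N-1)$. Hence $\Omega_{ij}=(N-1)(1/w_i+1/w_j)$ and $a_{ij}\Omega_{ij}=(N-1)p_{ij}$.
\end{proof}

Relabel the agents so that the maximum defining $\kappa$ is attained at the pair $(1,2)$, and put $a=a_{12}$. Our instances have the form
\begin{equation}\label{eq:instance}
\begin{gathered}
\min f_1=f_1(0)=0,\qquad f_2=0,\qquad h_1=h_2=0,\qquad x^0=(x_1^0,-x_1^0,0,\ldots,0),\\
f_i(x_i)=\frac{L_i}{2}\Vert x_i\Vert^2\quad\text{and}\quad h_i=\text{the indicator function of }\R^n_+\qquad(i\geq3).
\end{gathered}
\end{equation}
With or without the nonnegativity constraints, $F^\ast=0$, and the solutions are the zero-sum points at which every $f_i$ vanishes. In particular $\nabla f=0$ on $X^\ast$, so $\Delta_0\leq\frac12\tilde R^2(x^0)$.

The next lemma shows that agent 1 follows a gradient method in which positive partial derivatives are amplified by $\kappa$. Write
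\[
v^k:=\nabla f_1(x_1^k),\qquad \Psi(v):=\kappa v^+-v^- .
\]

\begin{lemma}\label{lem:average}
Let $\rho\in(0,1)$. There is a constant $C$, independent of $n$, $f_1$ and $x_1^0$, such that for an instance \eqref{eq:instance} the following holds with probability at least $1-\rho$. For all $k\leq k'$ there is a vector $\epsilon\in\R^n$ with $\Vert\epsilon\Vert\leq C\sqrt{\Delta_0}$ such that
\begin{equation}\label{eq:avineq}
x_1^{k'}-x_1^k\leq a\sum_{k\leq l<k'}(v^l)^-+\epsilon
\end{equation}
in every coordinate, and
\begin{equation}\label{eq:aveq}
x_1^{k'}-x_1^k=-a\sum_{k\leq l<k'}\Psi(v^l)+\epsilon
\end{equation}
in every coordinate in which the $v^l$, $k\leq l<k'$, are all nonnegative or all nonpositive.
\end{lemma}
\begin{proof}
Consider one iteration and one resource, and drop their indices. By Lemma \ref{lem:step}, the agents that belong to $I$ move by
\[
d_1=w_1(\xi-v),\qquad d_2=w_2\xi,\qquad d_i=\max\{-x_i,\ w_i\xi-\eta x_i\}\quad(i\geq3).
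\]
Let $Z=\sum_{i\geq3}x_i\geq0$ be the stock of the intermediaries, and let $\zeta=\sum_{i\geq3}d_i$ be its increment. Note that $\xi\leq0$ implies $\zeta\leq0$. Put $\hat d=-\frac{w_1w_2}{w_1+w_2}\,v\,\mathbf 1_{\{1,2\in I\}}$. From $d_1+d_2+\zeta=0$ we get
\begin{equation}\label{eq:direct}
d_1=\hat d-\frac{w_1}{w_1+w_2}\zeta\qquad\text{if }1,2\in I .
\end{equation}
Conditionally on the past, $\E\hat d=-av$ and $\E\hat d^+=av^-$. We need three facts.

(i) \emph{Always $d_1+\zeta\leq\hat d^+$.} Suppose that $d_1+\zeta=-d_2$ is positive. Then $2\in I$ and $\xi<0$, so $\zeta\leq0$. Hence $d_1>0$ and $1\in I$. Now \eqref{eq:direct} gives $d_1+\zeta\leq\hat d$.

(ii) \emph{If $v\leq0$, then $|d_1-\hat d|\leq-\zeta$.} If $\xi>0$, then $d_1,d_2\geq0$. So $\zeta\leq0$ whatever the sign of $\xi$. If $1,2\in I$, use \eqref{eq:direct}. Otherwise $\hat d=0$, and $d_1$ equals $-\zeta$ or $0$.

(iii) \emph{Let $u\in\R^N$ solve $\mathcal Lu=(e_1-e_2)/\Omega_{12}$ with $u_2=0$, so that $u_1=1$. If $v\geq0$, then $\E\sum_iu_id_i=-\kappa av$.} The vector $\lambda=(v,0,L_3x_3,\ldots,L_Nx_N)$ is nonnegative. Without the nonnegativity constraints, the step would be $d_i=w_i(\bar\lambda-\lambda_i)$ for $i\in I$, where $\bar\lambda=\sum_{l\in I}w_l\lambda_l/\sum_{l\in I}w_l\geq0$. For $i\geq3$ this gives $x_i+d_i=(1-\eta)x_i+w_i\bar\lambda\geq0$, so it is the actual step. Therefore $\E d=-\mathcal L\lambda$, and $\E\sum_iu_id_i=-v/\Omega_{12}=-\kappa av$.

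Now consider all resources together. At iteration $l$, the three vectors $\hat d$, $\hat d^+$ and $\sum_iu_id_i$ in $\R^n$ have norm at most a constant times $\Vert x^{l+1}-x^l\Vert_L$; for the first two this follows from \eqref{eq:direct}. By \eqref{eq:descent}, $\sum_l\Vert x^{l+1}-x^l\Vert_L^2\leq2\Delta_0$. Subtracting conditional expectations and summing over $l$, we obtain three martingales whose second moments are $O(\Delta_0)$, uniformly in time. By Doob's inequality, with probability at least $1-\rho$ all three have norm $O(\sqrt{\Delta_0})$ at all times. Also $\Vert x_i^l\Vert=O(\sqrt{\Delta_0})$ for $i\geq3$ and all $l$, because $f_i(x_i^l)\leq\Delta_0$.

Sum (i), (ii) or (iii) over $k\leq l<k'$, and note that the terms $\zeta$ add up to $Z^{k'}-Z^k$. Facts (ii) and (iii) give \eqref{eq:aveq} in the coordinates of constant sign, and there \eqref{eq:aveq} implies \eqref{eq:avineq}. Fact (i) gives \eqref{eq:avineq} in the other coordinates. In each case $|\epsilon_m|$ is at most a constant times the sum of the absolute values of the $m$-th coordinates of the three martingales and of $x_3,\ldots,x_N$, at the times $k$ and $k'$. This proves the bound on $\Vert\epsilon\Vert$.
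\end{proof}

The last lemma constructs a polygonal path for the averaged dynamics. From one edge to the next, the length is multiplied by $g>1$ and the objective by $\theta<1$. The time needed to traverse an edge is multiplied by $g^2/\theta$.

\begin{lemma}\label{lem:path}
Let $\kappa>1$ and $\alpha>2\sqrt\kappa/(1+\kappa)$. There are constants $0<\theta<1<g<b$, $W>1$ and $\gamma,\gamma_0,C>0$ with
\[
\alpha':=\frac{\log(1/\theta)}{\log(g^2/\theta)}<\alpha
\]
such that the following holds for every $T\geq1$. In $\R^{T+2}$, with coordinates $m=0,\ldots,T+1$, there are points $y^0,\ldots,y^T$ and linear forms $\ell_0,\ldots,\ell_T$ with these properties.
\begin{enumerate}
\item[(a)] $\Vert y^0\Vert\leq C$ and $\Vert\nabla\ell_s\Vert\leq(\theta/g)^s$. The coordinates of $\nabla\ell_s$ are negative for $m\leq s$ and positive for $m>s$. Its $s$-th coordinate is at most $-\gamma(\theta/g)^s$.
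\item[(b)] $y^{s+1}-y^s=-W(g^2/\theta)^s\,\Psi(\nabla\ell_s)$ for $s<T$.
\item[(c)] $\ell_s(y^t)=\theta^t$ if $s\in\{t-1,t\}$, and $\ell_s(y^t)\leq\theta^t-\gamma\theta^{\min\{s,t\}}$ otherwise. In all cases $|\ell_s(y^t)|\leq C\theta^s$.
\item[(d)] $(\ell_s-\ell_{s-1})(y^t)=-\gamma_0\theta^s(s-t)b^{t-s}$ for $s\geq1$ and $t\leq s$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Parameters.} Let $\nu=\sqrt\kappa$. For $c\in(0,1)$ and $\omega\in(0,\pi/4)$, put
\[
g=\frac{c+\nu}{1+c\nu},\qquad b=\frac gc,\qquad u=\frac{(1-c^2)\sin2\omega}{2c\nu},\qquad K=\frac{1+c\nu}{2\nu(1-c^2)} .
\]
Then $g>1$, $g-c=1/(2K)$ and $1-gc=1/(2\nu K)>0$. Summing geometric series, we find
\begin{align*}
W&:=\sum_{j\geq1}(c/g)^j(\kappa uj-1)=K\big((c+\nu)\sin2\omega-2c\big),\\
W'&:=\sum_{j\geq0}(gc)^j(1-uj)=K\big(2\nu-(c+\nu)\sin2\omega\big).
\end{align*}
In particular,
\begin{equation}\label{eq:overshoot}
W'-W=2K(c+\nu)(1-\sin2\omega)>0 .
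\end{equation}
Set $\theta=1-1/W$. If $\sin2\omega>2/(1+\nu)$ and $c\uparrow1$, then $W\to\infty$. Since $g-1=(1-c)(\nu-1)/(1+c\nu)$,
\[
\frac{\log g}{\log(1/\theta)}\sim(g-1)W\longrightarrow\frac{(\nu-1)\big((1+\nu)\sin2\omega-2\big)}{4\nu}.
\]
As $\omega\uparrow\pi/4$, this limit tends to $(\nu-1)^2/(4\nu)$, and so $\alpha'$ tends to $2\nu/(1+\nu^2)$. We fix $\omega$ and $c$ such that $W>1$ and $\alpha'<\alpha$.

\emph{Construction.} For $0\leq t\leq T$, define the unit vectors
\[
P_t=c^te_0+\sqrt{1-c^2}\sum_{m=1}^tc^{t-m}e_m,\qquad Q_t=\sqrt{1-c^2}\sum_{m=t+1}^Tc^{m-t-1}e_m+c^{T-t}e_{T+1}.
\]
They satisfy $\langle P_s,P_t\rangle=\langle Q_s,Q_t\rangle=c^{|s-t|}$ and $\langle P_s,Q_t\rangle=(1-c^2)(s-t)^+c^{s-t-1}$. Put
\[
G_t=\frac{\sin\omega}{\nu}Q_t-\cos\omega\,P_t,\qquad V_t=-\Psi(G_t)=\cos\omega\,P_t-\nu\sin\omega\,Q_t .
\]
Then $\langle G_s,V_t\rangle=\psi(t-s)$, where
\[
\psi(j):=-c^{|j|}\big(1-uj^+-\kappa uj^-\big),\qquad j\in\mathbb Z .
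\]
Define
\[
y^0=\sum_{j\geq1}\Big(\frac cg\Big)^j\Big(V_0-\frac{\kappa uj}{\cos\omega}P_0\Big),\qquad y^{t+1}=y^t+g^tV_t,\qquad \ell_s(y)=\frac{(\theta/g)^s}{W}\langle G_s,y\rangle .
\]
Properties (a) and (b) are immediate. From $\langle G_s,P_0\rangle=-c^s\cos\omega$ we get $\langle G_s,y^0\rangle=\sum_{i<0}g^i\psi(i-s)$. Consequently
\[
\ell_s(y^t)=\theta^s\varphi(t-s),\qquad\text{where}\quad\varphi(j):=\frac1W\sum_{-\infty<i<j}g^i\psi(i).
\]
The series over all integers converges absolutely, so $\varphi$ is bounded. Also $\varphi(0)=1$ and $\varphi(1)=\theta$. This gives the equalities and the last bound in (c).

\emph{The range $j\leq1$.} For $i\leq0$ we have $g^i\psi(i)=-b^i(1+\kappa ui)$. Hence $b^{-j}\varphi(j)$ is an affine function of $j$ for $j\leq1$. Its values at $0$ and $1$ give
\[
\varphi(j)=b^j(1-\sigma j)\quad(j\leq1),\qquad \sigma:=1-\theta/b\in(0,1).
\]
For $j\leq0$ it follows that $\theta\varphi(j)-\varphi(j+1)=\sigma^2jb^{j+1}$. This is (d), with $\gamma_0=b\sigma^2/\theta$. For $i\geq1$ we have $\theta^i\varphi(-i)=(1-\sigma)^i(1+\sigma i)\leq1-\sigma^2$, which proves (c) for $s>t$.

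\emph{The range $j\geq2$.} Since $1-\theta=1/W$,
\[
W\big(\theta^j-\varphi(j)\big)=\sum_{i=0}^{j-1}(gc)^i\Big[1-ui-\Big(\frac{\theta}{gc}\Big)^i\Big].
\]
As $j\to\infty$, the sum tends to $W'-W$, which is positive by \eqref{eq:overshoot}. The bracket is concave in $i$ and vanishes at $i=0$. So it is positive on an initial range of indices $i\geq1$ and nonpositive afterwards. That range is not empty, because the total is positive. Every partial sum with $j\geq2$ is therefore at least the smaller of two positive numbers, namely the sum for $j=2$ and the limit. This proves (c) for $s\leq t-2$, after decreasing $\gamma$ if necessary.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:lower}, \ref{thm:upper} and \ref{thm:scalar}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose first that some pair, say $(1,2)$, is never drawn together. Take \eqref{eq:instance} with $n=1$, $f_1(u)=L_1u^2/2$ and $x_1^0=-1$. Then $x^k=x^0$ for all $k$, and \eqref{eq:lower} is trivial.

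So let all $q_{ij}$ be positive. The function $2\sqrt\kappa/(1+\kappa)$ decreases for $\kappa\geq1$. By Lemma \ref{lem:foster}, it is therefore enough to prove the theorem for $\alpha>2\sqrt\kappa/(1+\kappa)$.

Take the objects of Lemma \ref{lem:path} for some $T\geq1$, and let $\Lambda\geq1$. We use the instance \eqref{eq:instance} with
\[
\ell(y)=\max\{0,\ell_0(y),\ldots,\ell_T(y)\},\qquad f_1(y)=\min_{y'}\Big\{\ell(y')+\frac{L_1}{2}\Vert y-y'\Vert^2\Big\},\qquad x_1^0=\Lambda y^0 .
\]
The Moreau envelope $f_1$ is convex, has an $L_1$-Lipschitz gradient, and has the same minimum and minimizers as $\ell$. Since $\ell(y^0)=1$, we have $0<\Delta_0\leq\Lambda$. Put
\[
Y^k=\frac1\Lambda\Big(x_1^k-\frac{v^k}{L_1}\Big).
\]
The point $\Lambda Y^k$ attains the minimum that defines $f_1(x_1^k)$, and $\ell$ is positively homogeneous. Hence
\begin{equation}\label{eq:moreau}
v^k\in\partial\ell(Y^k),\qquad\Vert v^k\Vert\leq1,\qquad\Delta_k\geq\Lambda\,\ell(Y^k).
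\end{equation}

Let $\delta=\Lambda^{-1/2}$ and $\varepsilon=T^2\delta$. From now on we work on the event of Lemma \ref{lem:average}. The constants in $O(\cdot)$ do not depend on $T$, $\Lambda$, the indices or the run, and for vectors $O(\cdot)$ refers to the norm. The letters (a)--(d) refer to Lemma \ref{lem:path}. Relations \eqref{eq:avineq} and \eqref{eq:aveq} hold for $Y^{k'}-Y^k$, with $a/\Lambda$ in place of $a$ and with error $O(\delta)$. By \eqref{eq:descent} and \eqref{eq:moreau},
\begin{equation}\label{eq:onestep}
Y^0=y^0+O(\delta),\qquad Y^{k+1}-Y^k=O(\delta).
\end{equation}
Put $H_s=\ell_s-\ell_{s-1}$ for $s\geq1$, so that $\Vert\nabla H_s\Vert=O((\theta/g)^s)$. Put $M_s=\Lambda W(g^2/\theta)^s/a$, so that (b) reads
\begin{equation}\label{eq:speed}
-\frac a\Lambda\Psi(\nabla\ell_s)=\frac{y^{s+1}-y^s}{M_s}.
\end{equation}

We divide the run into stages. Let $k_0=0$, and let $k_{s+1}$ be the first $k\geq k_s$ such that
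\[
\ell_s(Y^k)\leq\max\big(\{0\}\cup\{\ell_i(Y^k):i\notin\{s-1,s\}\}\big).
\]
Let $t_s=(k_{s+1}-k_s)/M_s$. We claim that if $\varepsilon$ is below a suitable constant, then
\begin{equation}\label{eq:claim}
k_i<\infty,\qquad t_{i-1}\geq\tfrac12,\qquad 0\leq H_i(Y^{k_i})=O(\delta\theta^i)
\end{equation}
for $i=1,\ldots,T$. Let $0\leq s<T$, and assume \eqref{eq:claim} for $1\leq i\leq s$.

\emph{Step 1: motion within a stage.} We show that for every finite $k$ with $k_s\leq k\leq k_{s+1}$,
\begin{equation}\label{eq:stage}
Y^k=Y^{k_s}+\frac{k-k_s}{M_s}(y^{s+1}-y^s)+O(\delta).
\end{equation}
If $v^l=\nabla\ell_s$ for all $l\in[k_s,k)$, this follows from \eqref{eq:aveq} and \eqref{eq:speed}. That is always the case for $s=0$. Otherwise, let $k'$ be the last $l\in[k_s,k)$ with $v^l\neq\nabla\ell_s$. During the stage only $\ell_{s-1}$ and $\ell_s$ can attain the maximum in $\ell$. Hence $v^l=\nabla\ell_s-\vartheta_l\nabla H_s$ with $\vartheta_l\in[0,1]$, and
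\[
H_s(Y^{k'})\leq0\leq H_s(Y^{k_s}).
\]
By (a), every coordinate of $v^l$ other than the $s$-th keeps its sign during the stage. Let $\Psi_s$ agree with $\Psi$ in those coordinates, and let its $s$-th coordinate be $\min\{v_s,0\}$. Then $\Psi_s$ is coordinatewise nondecreasing, and $\Psi_s(\nabla\ell_s)=\Psi(\nabla\ell_s)$. By \eqref{eq:avineq} and \eqref{eq:aveq}, there is $\zeta\geq0$ with
\begin{equation}\label{eq:transition}
Y^{k'}-Y^{k_s}=-\frac a\Lambda\sum_{k_s\leq l<k'}\Psi_s(v^l)-\zeta e_s+O(\delta).
\end{equation}
The monotonicity of $\Psi_s$, together with \eqref{eq:speed} and (c), gives
\[
-\frac a\Lambda H_s\big(\Psi_s(v^l)\big)\geq-\frac a\Lambda H_s\big(\Psi_s(\nabla\ell_s)\big)=\frac{H_s(y^{s+1})}{M_s}\geq\frac{\gamma\theta^{s}}{M_s}.
\]
By (a), $-H_s(e_s)\geq\gamma(\theta/g)^s$. Apply $H_s$ to \eqref{eq:transition} and divide by $\gamma(\theta/g)^s$. Since the left side is nonpositive, we obtain
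\[
g^s\frac{k'-k_s}{M_s}+\zeta=O(\delta).
\]
The vectors $\frac a\Lambda\Psi_s(v^l)$ and $(y^{s+1}-y^s)/M_s$ have norm $O(g^s/M_s)$, and $g^s/M_s=O(\delta)$. It follows from \eqref{eq:transition} and \eqref{eq:onestep} that
\[
Y^{k'+1}-Y^{k_s}=O(\delta),\qquad\frac{k'+1-k_s}{M_s}(y^{s+1}-y^s)=O(\delta).
\]
On $[k'+1,k)$ we have $v^l=\nabla\ell_s$, so \eqref{eq:aveq} and \eqref{eq:speed} complete the proof of \eqref{eq:stage}.

\emph{Step 2: errors in the stage lengths are not amplified.} Put $t_{-1}=1$ and $\beta_j=t_{j-1}-t_j$ for $0\leq j<s$. Step 1 applies to all earlier stages as well. Adding these relations gives, for $i\leq s$,
\begin{equation}\label{eq:sum}
Y^{k_i}=y^0+\sum_{j<i}t_j(y^{j+1}-y^j)+O(T\delta)=y^i+\sum_{j<i}\beta_j(y^j-y^i)+O(T\delta).
\end{equation}
Apply $H_i$, and use (d) and \eqref{eq:claim}. This yields
\[
A_i:=\sum_{0\leq j<i}\beta_j(i-j)b^{j-i}=O(T\delta),\qquad i\leq s,
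\]
where $A_0=A_{-1}=0$. Taking second differences of $b^iA_i$, we find
\[
\beta_j=bA_{j+1}-2A_j+A_{j-1}/b=O(T\delta),\qquad j<s .
\]
Now combine \eqref{eq:stage} and \eqref{eq:sum} with the bounds $|\ell_i(y^j)|\leq C\theta^i$ and $\Vert\nabla\ell_i\Vert\leq\theta^i$. For finite $k\in[k_s,k_{s+1}]$ and $t=(k-k_s)/M_s$, we get
\begin{equation}\label{eq:values}
\ell_i(Y^k)=(1-t)\ell_i(y^s)+t\,\ell_i(y^{s+1})+O(\varepsilon\theta^i),\qquad 0\leq i\leq T .
\end{equation}

\emph{Step 3: the end of the stage.} By \eqref{eq:values} and (d),
\begin{equation}\label{eq:cross}
H_{s+1}(Y^k)=\theta^{s+1}\Big(\frac{\gamma_0}{b}(t-1)+O(\varepsilon)\Big).
\end{equation}
The left side is negative for $k_s\leq k<k_{s+1}$, and $t$ advances in steps of $1/M_s=O(\delta)$. Hence $k_{s+1}$ is finite and $t_s\leq1+O(\varepsilon)$. We may therefore replace $t$ by $\min\{t,1\}$ in \eqref{eq:values}. For small $\varepsilon$, property (c) now gives, for all $k\in[k_s,k_{s+1}]$,
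\begin{equation}\label{eq:positive}
\ell_s(Y^k)\geq\tfrac12\theta^{s+1}
\end{equation}
and
\[
\ell_s(Y^k)-\ell_i(Y^k)\geq\big(\gamma\theta-O(\varepsilon)\big)\theta^{\min\{i,s\}}>0,\qquad i\notin\{s-1,s,s+1\}.
\]
So the stage can end only because $H_{s+1}(Y^{k_{s+1}})\geq0$. By \eqref{eq:cross}, $t_s\geq1-O(\varepsilon)\geq\frac12$. In particular $k_{s+1}>k_s$, so $H_{s+1}(Y^{k_{s+1}-1})<0$. Then \eqref{eq:onestep} gives $H_{s+1}(Y^{k_{s+1}})=O(\delta\theta^{s+1})$. The constant here comes only from \eqref{eq:onestep} and (a), so the constants do not grow during the induction. This proves \eqref{eq:claim}.

\emph{Step 4: choice of $T$ and $\Lambda$.} Given $k\geq1$, take
\[
T=1+\Big\lceil\frac{\log k}{\log(g^2/\theta)}\Big\rceil,\qquad\Lambda=C_1T^4 .
\]
Choose the constant $C_1\geq\max\{1,2a\}$ so large that $\varepsilon=C_1^{-1/2}$ is small enough for Step 3. Then $n=T+2=O(\log(2k))$, and $k_T\geq M_{T-1}/2\geq(g^2/\theta)^{T-1}\geq k$. By monotonicity, \eqref{eq:moreau} and \eqref{eq:positive},
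\[
\Delta_k\geq\Delta_{k_T}\geq\tfrac12\Lambda\theta^T\geq\tfrac12\Lambda\theta^2k^{-\alpha'} .
\]
Since $0\in X^\ast$, we have $\tilde R^2(x^0)\leq\Vert x^0\Vert_L^2=O(\Lambda^2)$. Thus $\Delta_k/\tilde R^2(x^0)$ is at least a positive constant times $k^{-\alpha'}/\log^4(2k)$. As $\alpha'<\alpha$, this proves \eqref{eq:lower}.
\end{proof}

In the two remaining proofs we multiply $F$ and the $L_i$ by $\eta/L_1$. This leaves the iterates and $\mu_f$ unchanged, and it multiplies both sides of the claimed bounds by the same factor. So we may assume that $L_i=\eta$, that is, $w_i=1$. Let $x^\ast$ be the solution nearest to $x^0$, and put $r_k=\Vert x^k-x^\ast\Vert$. Then $r_0^2=\tilde R^2(x^0)/\eta$. Let $\E_k$ denote the expectation with respect to $I_k$, and put $d=x^{k+1}-x^k$, $B=B^{I_k}$ and $\chi=1-\eta/2\geq\frac12$. Expanding the square and using \eqref{eq:descent}, we have
\begin{equation}\label{eq:basic}
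\tfrac12\E_kr_{k+1}^2=\tfrac12r_k^2+\E_k\langle x^k-x^\ast,d\rangle+\tfrac12\E_k\Vert d\Vert^2,\qquad
\chi\E_k\Vert d\Vert^2+\E_kB\leq\Delta_k-\E_k\Delta_{k+1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\nu=\sqrt{N/\tau}$, $\alpha=\alpha_\eta$ and $\beta=1-\alpha$. The definition of $\alpha_\eta$ is equivalent to $\beta/\alpha=(\nu-1)^2/(2\chi\nu)$. In particular, $\alpha\geq\nu/(\nu^2-\nu+1)\geq1/\nu\geq q$. Put
\[
t_k=k+1+\frac1q,\qquad\omega_k=\nu+\frac{\nu(1+qk)}{\alpha},
\]
so that $\omega_{k+1}=\nu+\nu qt_k/\alpha$. By the inequality of arithmetic and geometric means,
\[
(\nu-1)\sqrt q\,r_k\big(\E_k\Vert d\Vert^2\big)^{1/2}\leq\frac{\beta}{2t_k}r_k^2+\chi\frac{\nu qt_k}{\alpha}\E_k\Vert d\Vert^2 .
\]
Insert this into \eqref{eq:key}, and use \eqref{eq:basic}, $\Gamma\geq\Delta_k$ and $\chi\nu\geq\frac12$. We obtain
\begin{align*}
\tfrac12\E_kr_{k+1}^2&\leq\Big(1+\frac\beta{t_k}\Big)\tfrac12r_k^2-\nu q\Delta_k+\omega_{k+1}\big(\chi\E_k\Vert d\Vert^2+\E_kB\big)\\
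&\leq\Big(1+\frac\beta{t_k}\Big)\tfrac12r_k^2+(\omega_{k+1}-\nu q)\Delta_k-\omega_{k+1}\E_k\Delta_{k+1}.
\end{align*}
Since $q\leq\alpha$, we have $\nu qt_k/\alpha\leq\omega_k$. Hence $\omega_{k+1}-\nu q=\omega_k+\beta\nu q/\alpha\leq(1+\beta/t_k)\omega_k$, and therefore
\[
\E\Big[\tfrac12r_{k+1}^2+\omega_{k+1}\Delta_{k+1}\Big]\leq\Big(1+\frac\beta{t_k}\Big)\E\Big[\tfrac12r_k^2+\omega_k\Delta_k\Big].
\]
Finally, $\prod_{j<k}(1+\beta/t_j)\leq\exp(\beta\sum_{j<k}1/t_j)\leq(1+qk)^\beta$ and $\omega_k\geq\nu(1+qk)/\alpha$. Thus
\[
\E[\Delta_k]\leq(1+qk)^{-\alpha}\Big(\frac{\alpha}{2\nu}r_0^2+(1+\alpha)\Delta_0\Big),
\]
which implies \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
Here $\chi=\frac12$. Let $\Gamma_k$ be the quantity $\Gamma$ of Lemma \ref{lem:key} at $x^k$. Combining \eqref{eq:basic} with the case $\nu=1$ of \eqref{eq:key} gives
\begin{equation}\label{eq:LX}
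\E_k\Big[\tfrac12r_{k+1}^2+\Delta_{k+1}\Big]\leq\tfrac12r_k^2+\Delta_k-q\Gamma_k .
\end{equation}
The rest of the argument is that of \cite{LX,FXY}. Since $\Gamma_l\geq\Delta_l\geq\Delta_k$ for $l\leq k$, summing \eqref{eq:LX} yields $(1+qk)\E[\Delta_k]\leq\frac12r_0^2+\Delta_0$. This is \eqref{eq:scalar}.

In the strongly convex case, $\Gamma_k\geq\Delta_k+\frac{\mu_f}{2}r_k^2\geq\mu_fr_k^2$ and $\mu_f\leq1$. Averaging these two lower bounds with the weights $\frac{2\mu_f}{1+\mu_f}$ and $\frac{1-\mu_f}{1+\mu_f}$ gives
\[
\Gamma_k\geq\frac{2\mu_f}{1+\mu_f}\Big(\tfrac12r_k^2+\Delta_k\Big).
\]
Inserting this into \eqref{eq:LX} and iterating proves \eqref{eq:scalarlinear}.
\end{proof}

\section{Conclusions}

The bound of \cite{FXY} does not carry over to composite problems with many resources. With a common Lipschitz constant, the supremum of the dimension-free exponents of Algorithm \ref{alg}, over all sampling distributions and all constant steps $\eta\leq1$, is $2\sqrt{N\tau}/(N+\tau)$. With one resource, a common Lipschitz constant and uniform sampling, both rates of \cite{FXY} survive after $N-1$ is replaced by $1/q$.

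Three questions remain. First, for a fixed step size and uniform sampling we have only located the exponent in $[\alpha_\eta,\alpha^\ast]$. The endpoints differ by a factor of less than two, which comes from the term $-\frac12\Vert d^I\Vert_L^2$ in \eqref{eq:descent}. Second, our upper bounds assume equal $L_i$. This can always be arranged by using $\max_iL_i$, but we have no upper bound for the weighted method with the distribution \eqref{eq:probability}. Third, our lower bound concerns Algorithm \ref{alg} only, and its instance depends on $k$. It would be interesting to know whether a sampling rule that adapts to the active constraints can restore the rate $O(1/k)$ in terms of the initial distance.

\end{document}
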